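\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\barS}{\overline{S}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Identifiability and Polynomial-Time Global Optimization\\ for Penalized Non-Linear Mixed Models}
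\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariate selection in a non-linear mixed model requires maximizing a penalized likelihood that is intractable, non-concave and high dimensional. We study locally identifiable models defined by rational differential equations, with log-normal individual parameters. We first prove that two populations give the same observations if and only if they differ by a monomial symmetry of the model: every other ambiguity of the individual parameters disappears at the population level. We then prove that, under a growth condition, the absence of such a symmetry makes the optimization problem tractable. Suppose that $s$ coefficients are non-zero, with $D$ sub-Gaussian covariates and $N\geq s\,\mathrm{polylog}(ND)$ subjects. With high probability, the lasso-penalized likelihood has a unique global maximizer, whose error is of order $\sqrt{s\log(ND)/N}$. The Stochastic Approximation Proximal-Gradient algorithm, started from a convex pilot and run with one Metropolis step per subject and iteration, converges almost surely to this maximizer. It reaches any accuracy in polynomially many iterations. The variances are unknown and the number of observations per subject is fixed. The results cover the two-compartment pharmacokinetic model with oral absorption, whose individual parameters are not globally identifiable.
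\end{abstract}

\section{Introduction}
Covariate selection in a non-linear mixed effect model leads to the problem
\begin{equation}\label{eq:problem}
\argmax_{\theta\in\Theta}F(\theta),\qquad F:=\ell-g,
\end{equation}
where $\ell$ is the log-likelihood divided by the number $N$ of subjects and $g$ is a lasso penalty. The data $(X_k,Y_k)$, $k\leq N$, are independent copies of $(X,Y)\in\rset^D\times\rset^J$, with
\begin{equation}\label{eq:model}
Y=f(Z)+\sigma\varepsilon,\qquad \Sigma Z=BX+\xi .
\end{equation}
The covariate vector $X$, whose first entry is $1$, the random effect $\xi\sim\mathcal N(0,I_R)$ and the error $\varepsilon\sim\mathcal N(0,I_J)$ are independent. The vector $Z\in\rset^R$ is hidden. The parameter is $\theta=(B,\eta)$ with $\eta=(\Sigma,\sigma)$. The matrix $\Sigma$ is symmetric positive definite, and is either unrestricted or required to be diagonal. The penalty is $g(\theta):=\lambda\sum_{i}\sum_{j\geq2}|B_{ij}|$. This is the scale-invariant formulation of \citet[Section 5]{FOS}.

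The regression function comes from a structural model $\y(t,x)$, which gives the response at time $t$ of a subject with parameters $x=e^z\in(0,\infty)^R$:
\[
f(z):=\big(\y(t_1,e^z),\dots,\y(t_J,e^z)\big).
\]
Write $z\sim z'$ when the curves $\y(\cdot,e^z)$ and $\y(\cdot,e^{z'})$ coincide. We assume
\begin{assumption}\label{H1}
\begin{enumerate}[a)]
\item $\y$ is real analytic on $[0,T)\times(0,\infty)^R$, and each $a_n(x):=\partial_t^n\y(0,x)$ is a rational function of $x$.
\item For almost every $z$, the set $\{z':z'\sim z\}$ is finite.
\end{enumerate}
\end{assumption}
\begin{assumption}\label{H2}
$J>R$ and, for almost every $z$, $f(z')=f(z)$ implies $z'\sim z$.
\end{assumption}
H\ref{H1}a) holds for a differential equation whose vector field, initial condition and output are rational in the states and parameters, provided that the solution exists and avoids the poles. Linear compartment models and Michaelis--Menten kinetics are examples. H\ref{H1}b) is the usual local structural identifiability. Under H\ref{H1}a), H\ref{H2} holds for almost every choice of $J>R$ sampling times (Lemma~\ref{lem:times}).

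\bigskip

\citet{FOS} introduced the Stochastic Approximation Proximal-Gradient algorithm (SAPG) for Eq.~\eqref{eq:problem}. Building on \citet{AFM}, they proved its convergence when $\ell$ is concave, and left the non-concave case open. Their pharmacokinetic application belongs to that case. For non-concave criteria, stochastic proximal methods and stochastic EM are known to approach stationary points or local maxima \citep{DLM,KL,MMM}. These results do not say whether the limit is a useful estimator, and distinct local maxima do occur in practice \citep{Cassidy}. Other algorithms for Eq.~\eqref{eq:problem} are assessed numerically by \citet{Ollier} and \citet{CKL}.

On the statistical side, \citet{SBG} and \citet{Schell} bound the error of the global maximizer in mixtures of regressions and in linear mixed models. \citet{NDS} obtain posterior contraction rates when the random effects enter linearly and $\sigma$ is known. General guarantees for non-convex estimation assume a favorable landscape or a good starting point \citep{LW,BWY,MBM}. Identifiability does not replace such assumptions in general: there is strong evidence that some identifiable index models cannot be fitted in polynomial time at the optimal sample size \citep{DPLB}. This paper shows that, up to logarithmic factors, no such gap occurs for the mixed models above.

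\bigskip

Section~\ref{sec:ident} determines when the model is identifiable. \citet{LA} showed on examples that random effects can remove ambiguities of the structural model, and \citet{Janzen} proposed methods to examine a given model. Theorem~\ref{th:ident} gives the general answer under H\ref{H1} and H\ref{H2}: exactly the monomial ambiguities survive. It also proves a stronger, linear form of identifiability.

Section~\ref{sec:algo} turns this linear property, by duality, into a convex pilot estimator from which SAPG is started. Section~\ref{sec:cvg} contains the main result, Theorem~\ref{th:main}: SAPG then finds the global solution of Eq.~\eqref{eq:problem} in polynomial time. We know of no earlier guarantee of this kind for mixed models defined by differential equations. Section~\ref{sec:pk} checks every assumption for the pharmacokinetic model of \citet{FOS}.

\section{Identifiability of the population parameters}\label{sec:ident}
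For $u=(m,\Sigma,\sigma)$ with $m\in\rset^R$, let $q_u$ be the density of $\mathcal N(\Sigma^{-1}m,\Sigma^{-2})$, and let $p_u$ be the density of $f(Z)+\sigma\varepsilon$ when $Z\sim q_u$. Thus
\[
\ell(\theta)=\frac1N\sum_{k=1}^N\log p_{(BX_k,\eta)}(Y_k).
\]
A \emph{monomial symmetry} is an affine map $\iota:\rset^R\to\rset^R$ such that $\iota(z)\sim z$ for all $z$. In the variables $x=e^z$, it replaces each parameter by a constant times a product of powers of the parameters. Let $\G$ be the set of these maps.

Let $\E$ be the vector space of functions $\nu*\varphi$ on $\rset^R$, where $\nu$ is a finite signed measure and $\varphi$ is a non-degenerate Gaussian density. It contains the densities $q_u$, their derivatives in $u$, and their signed mixtures when $\Sigma$ stays in a compact set of positive definite matrices. Denote by $f_\#q$ the image under $f$ of the signed measure $q(z)\rmd z$.

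\begin{theorem}\label{th:ident}
Assume H\ref{H1} and H\ref{H2}. Then $\G$ is a finite group and, for any $q\in\E$,
\begin{equation}\label{eq:kernel}
f_\#q=0\quad\Longleftrightarrow\quad\sum_{\iota\in\G}q\circ\iota=0 .
\end{equation}
Furthermore,
\begin{enumerate}[(i)]
\item $p_u=p_{u'}$ if and only if $\sigma=\sigma'$ and $q_{u'}=q_u\circ\iota$ for some $\iota\in\G$;
\item if $\G=\{\mathrm{id}\}$, the Fisher information of $(p_u)$ is positive definite at every $u$.
\end{enumerate}
\end{theorem}
In particular, with $\Sigma$ unrestricted, $u\mapsto p_u$ is injective if and only if $\G=\{\mathrm{id}\}$.

The proof is in Appendix~\ref{app:ident}. The condition $f_\#q=0$ is a linear relation between the values of $q$ along the fibers of $f$. We continue this relation along loops in the complex parameter space, where logarithms pick up multiples of $2\pi\rmi$. Finite differences then eliminate every non-monomial branch. This elimination is borrowed from the classical proof of the Darmois--Skitovich theorem \citep[see][]{KLR}.

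\section{A pilot estimator and the SAPG algorithm}\label{sec:algo}
We view $\theta$ as the vector of its free entries; $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and supremum norms. Fix $M\geq1$ and a compact convex set $\Hset$ of admissible values of $\eta$. For an integer $s\geq1$, set
\[
\Theta:=\{(B,\eta):\|B\|\leq M,\ \|B\|_1\leq M\sqrt s,\ \eta\in\Hset\},\qquad\Lambda:=\log(ND).
\]
The $\ell_1$ side constraint follows \citet{LW}. We add the conditions
\begin{assumption}\label{H3}
$\G=\{\mathrm{id}\}$, and $\|f(z)\|\leq e^{M(1+\|z\|)}$ for all $z$.
\end{assumption}
\begin{assumption}\label{H4}
\begin{enumerate}[a)]
\item For any unit vector $v$, $\PE\exp(\pscal{v}{X}^2/M^2)\leq2$ and $\PE\pscal{v}{X}^2\geq1/M$.
\item The data follow Eq.~\eqref{eq:model} with parameter $\theta^\star=(B^\star,\eta^\star)$. The matrix $B^\star$ has at most $s$ non-zero entries, $\|B^\star\|\leq M/2$, and $\Hset$ contains the ball of radius $1/M$ around $\eta^\star$.
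\end{enumerate}
\end{assumption}
The law of $X$ is unknown, and may be discrete and correlated.

\subsection{The pilot}
Even without noise, $Y$ need not determine $Z$. Nevertheless, Theorem~\ref{th:ident} provides functions of $Y$ whose means are close to those of $Z$ and $ZZ^\top$. For a real trigonometric polynomial $\psi(y)=\sum_\omega b_\omega e^{\rmi\pscal{\omega}{y}}$, possibly vector or matrix valued, set
\[
\psi^\sigma(y):=\sum_\omega b_\omega e^{\sigma^2\|\omega\|^2/2}e^{\rmi\pscal{\omega}{y}},\qquad\text{so that}\quad\PE\,\psi^\sigma(y+\sigma\varepsilon)=\psi(y).
\]

\begin{proposition}\label{prop:stat}
Assume H\ref{H1} to H\ref{H3} and let $\epsilon,\epsilon'>0$.
\begin{enumerate}[(i)]
\item There are trigonometric polynomials $\psi_1,\psi_2$ such that, for all $u\in\rset^R\times\Hset$ and $Z\sim q_u$,
\[
\|\PE[\psi_1(f(Z))-Z]\|+\|\PE[\psi_2(f(Z))-ZZ^\top]\|\leq\epsilon(1+\|m\|^3).
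\]
\item There are a trigonometric polynomial $\psi_0$ and a real polynomial $\mathsf p$ such that $|\mathsf p(\PE\psi_0(Y))-\sigma|\leq\epsilon'$ whenever $Y$ follows Eq.~\eqref{eq:model} with $\eta\in\Hset$ and $\PE\|BX\|^2\leq M^4$.
\end{enumerate}
None of these functions depends on $N$, $D$, $s$ or the law of $X$.
\end{proposition}
The proof is in Appendix~\ref{app:pilot}. Put $M':=M\sqrt R\max_\Hset\|\Sigma^{-1}\|$.

\begin{algo}[Pilot]\label{algo:pilot}\leavevmode
\begin{enumerate}
\item Let $\sigma^\circ$ be the projection of $\mathsf p(N^{-1}\sum_k\psi_0(Y_k))$ on the range of $\sigma$ in $\Hset$.
\item Let $\Gamma^\circ$ minimize $\sum_k\|\psi_1^{\sigma^\circ}(Y_k)-\Gamma X_k\|^2$ subject to $\|\Gamma\|\leq M'$ and $\|\Gamma\|_1\leq M'\sqrt s$.
\item Set $\Omega^\circ:=N^{-1}\sum_k\{\psi_2^{\sigma^\circ}(Y_k)-(\Gamma^\circ X_k)(\Gamma^\circ X_k)^\top\}$. Keep only its diagonal if $\Sigma$ is required to be diagonal.
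\item Set $\Sigma^\circ:=(\Omega^\circ)^{-1/2}$ and return $\theta^\circ:=(\Sigma^\circ\Gamma^\circ,\Sigma^\circ,\sigma^\circ)$.
\end{enumerate}
\end{algo}

\subsection{The SAPG iterations}
The complete likelihood belongs to an exponential family with statistic $S=(S^{(k)})_{k\leq N}$, where $S^{(k)}(z):=(z,zz^\top,\|Y_k-f(z)\|^2)$ is evaluated at the $k$-th hidden vector. Hence
\[
\nabla\ell(\theta)=\nabla\phi(\theta)+\Psi(\theta)\barS(\theta).
\]
Here $\barS(\theta)$ is the posterior mean of $S$,
\[
\phi(\theta):=-J\log\sigma+\log\det\Sigma-\frac1{2N}\sum_k\|BX_k\|^2,
\]
and $\Psi$ is the transposed Jacobian of $\theta\mapsto N^{-1}(\Sigma BX_k,-\Sigma^2/2,-1/(2\sigma^2))_{k\leq N}$. Given constants $r,C_1>0$, we put $L:=C_1\sqrt\Lambda$ and run the algorithm of \citet{FOS} on the convex set
\[
\Theta_0:=\{\theta\in\Theta:\|\theta-\theta^\circ\|\leq r,\ \max_k\|BX_k\|\leq L\}.
\]

\begin{algo}[SAPG]\label{algo:sapg}
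Fix $0<\beta<\alpha<1$, $\gamma_n:=n^{-\alpha}$ and $\delta_n:=n^{-\beta}$. Start from any $\theta_0\in\Theta_0$, $Z_0:=0\in(\rset^R)^N$ and $S_0:=S(Z_0)$. For $n\geq0$:
\begin{enumerate}
\item \emph{Simulation.} For each $k$, propose $z'\sim q_{(B_nX_k,\eta_n)}$. Set $Z^{(k)}_{n+1}:=z'$ with probability
\[
1\wedge\exp\left(\frac{\|Y_k-f(Z_n^{(k)})\|^2-\|Y_k-f(z')\|^2}{2\sigma_n^2}\right),
\]
and $Z^{(k)}_{n+1}:=Z^{(k)}_n$ otherwise.
\item \emph{Approximation.} Set $S_{n+1}:=(1-\delta_{n+1})S_n+\delta_{n+1}S(Z_{n+1})$ and $G_n:=\nabla\phi(\theta_n)+\Psi(\theta_n)S_{n+1}$.
\item \emph{Proximal step.} Set
\[
\theta_{n+1}:=\argmin_{\theta\in\Theta_0}\Big\{g(\theta)+\frac{1}{2\gamma_{n+1}}\|\theta-\theta_n-\gamma_{n+1}G_n\|^2\Big\}.
\]
\end{enumerate}
\end{algo}

\section{Convergence of SAPG to the global maximizer}\label{sec:cvg}
\begin{theorem}\label{th:main}
Assume H\ref{H1} to H\ref{H4}. There are constants $\epsilon,\epsilon',r,C_1,K_0>0$, depending only on $(f,M,\Hset)$, with the following property. For any $K\geq K_0$ there is $C=C(f,M,\Hset,K)$ such that, if
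\begin{equation}\label{eq:regime}
\lambda=K\sqrt{\Lambda/N},\qquad N\geq C\vee s\Lambda^{23},
\end{equation}
then, with probability at least $1-C/N$ over the data, both algorithms are well defined and the following holds.
\begin{enumerate}[(i)]
\item $F$ has a unique global maximizer $\hat\theta$ on $\Theta$. It has at most $Cs$ non-zero entries, and
\[
\|\hat\theta-\theta^\star\|\leq C\sqrt{s\Lambda/N},\qquad\|\hat\theta-\theta^\star\|_1\leq Cs\sqrt{\Lambda/N}.
\]
\item For any $p\geq2$ there is $C'=C'(f,M,\Hset,K,\alpha,\beta,p)$ such that, for all $n\geq1$,
\[
\PE\big[\|\theta_n-\hat\theta\|^p\,\big|\,\mathrm{data}\big]^{1/p}\leq(ND)^{C'}\,n^{-\{(\beta/2)\wedge(\alpha-\beta)\}}.
\]
\item Almost surely, $\theta_n\to\hat\theta$, and $\theta_n$ has at most $Cs$ non-zero entries for all large $n$.
\end{enumerate}
\end{theorem}

By (ii), accuracy $\zeta$ is reached after a number of iterations polynomial in $N$, $D$ and $1/\zeta$, with an exponent independent of $s$. An iteration uses $N$ evaluations of $f$ and one convex program of polynomial size. As usual, these operations are treated as exact.

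Suppose that $D\geq N$ and $s\leq D^{1-c}$ for some $c>0$. For Gaussian covariates, the rate in (i) is then the minimax rate of the linear regression in which the $Z$'s are observed \citep{RWY}, so it cannot be improved. If the non-zero entries of $B^\star$ exceed $4C\sqrt{s\Lambda/N}$ in absolute value, thresholding at half this level recovers their exact support as soon as $\|\theta_n-\hat\theta\|\leq C\sqrt{s\Lambda/N}$.

The proof, given in Appendix~\ref{app:main}, rests on two propositions. In both, $r$ is the radius of Lemma~\ref{lem:pop}, the constants $C_1$ and $K_0$ are large enough, and Eq.~\eqref{eq:regime} is assumed.

\begin{proposition}\label{prop:pilot}
Assume H\ref{H1} to H\ref{H4}. For suitable $\epsilon,\epsilon'$, with probability at least $1-C/N$, the pilot is well defined and $\|\theta^\circ-\theta^\star\|\leq r/2$.
\end{proposition}

\begin{proposition}\label{prop:land}
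Assume H\ref{H1} to H\ref{H4}. There is a constant $c>0$ such that, with probability at least $1-C/N$, Theorem~\ref{th:main}(i) holds and
\begin{enumerate}[(i)]
\item $\hat\theta$ is interior to $\Theta$, $\max_k\|\hat BX_k\|\leq L/2$, and $|\partial_j\ell(\hat\theta)|\leq\lambda/2$ for all but $Cs$ indices $j$;
\item for any $\theta\in\Theta$ with $\|\theta-\theta^\star\|\leq2r$ and $\max_k\|BX_k\|\leq L$,
\begin{equation}\label{eq:minty}
g(\theta)-g(\hat\theta)-\pscal{\nabla\ell(\theta)}{\theta-\hat\theta}\geq c\|\theta-\hat\theta\|^2 .
\end{equation}
\end{enumerate}
\end{proposition}
They are proved in Appendices~\ref{app:pilot} and~\ref{app:land}. Eq.~\eqref{eq:minty} takes the place of concavity. Its proof uses restricted curvature as in \citet{LW}, uniform convergence of Hessians as in \citet{MBM}, and a leave-one-out argument of the kind used by \citet{MWCC}. The last of these keeps all the individual means of order $\sqrt\Lambda$, a range in which the Markov chains mix in polynomial time.

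\section{Application to pharmacokinetic models}\label{sec:pk}
The two-compartment model with first order absorption is $\y=A_c/V_c$, where
\begin{gather*}
\dot A_d=-k_aA_d,\qquad\dot A_p=k_{12}A_c-k_{21}A_p,\\
\dot A_c=k_aA_d+k_{21}A_p-(k_{12}+k_{10})A_c,
\end{gather*}
and $(A_d,A_c,A_p)(0)=(\mathrm{Dose},0,0)$. As in \citet{FOS}, $x=(V_c,V_p,Q,Cl,k_a)$, with $k_{10}=Cl/V_c$, $k_{12}=Q/V_c$ and $k_{21}=Q/V_p$. The logarithms of $(V_c,k_{10},k_{12},k_{21},k_a)$ are linear coordinates for $z$.

\begin{proposition}\label{prop:pk}
For any $J\geq6$ distinct sampling times, this model satisfies H\ref{H1} to H\ref{H3} for $M$ large enough. Yet almost every $z$ shares its curve with exactly one other point.
\end{proposition}
\begin{proof}
H\ref{H1}a) is clear, and $0\leq\y\leq\mathrm{Dose}/V_c$ gives the growth bound. The difference of two curves solves a linear equation of order $6$ with constant coefficients and real characteristic roots. By Rolle's theorem, it has at most $5$ zeros unless it vanishes identically. This gives H\ref{H2}.

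The Laplace transform of $\y$ is
\[
v\mapsto\frac{\mathrm{Dose}\;k_a}{V_c}\,\frac{v+k_{21}}{(v+k_a)(v+\rho_1)(v+\rho_2)},
\]
where $0<\rho_1<k_{21}<\rho_2$ are the analytic functions of $z$ determined by
\[
k_{10}=\rho_1\rho_2/k_{21},\qquad k_{12}=(\rho_2-k_{21})(k_{21}-\rho_1)/k_{21}.
\]
If $k_a\notin\{k_{21},\rho_1,\rho_2\}$, knowing the curve amounts to knowing $k_{21}$, $k_a/V_c$ and the set $\{k_a,\rho_1,\rho_2\}$. Hence there is exactly one other parameter value. It is obtained by exchanging $k_a$ with the $\rho_i$ lying on the same side of $k_{21}$. This gives H\ref{H1}b).

Let $\iota\in\G$. The absorption rate of $\iota(z)$ is a monomial and, by analyticity, is identically equal to $k_a$, $\rho_1$ or $\rho_2$. Now $\rho_2$ tends to $k_{10}\vee k_{21}$ as $k_{12}\to0$ and to $\infty$ as $k_{12}\to\infty$, so it is not a monomial. Neither is $\rho_1=k_{10}k_{21}/\rho_2$. Thus $\iota$ preserves $k_a$, and $\iota=\mathrm{id}$.
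\end{proof}
The Gaussian covariates with covariance $0.5^{|i-j|}$ simulated by \citet{FOS} satisfy H\ref{H4}a) uniformly in $D$. Theorem~\ref{th:main} therefore covers their model, penalty and design when $N$ is large enough.

The one-compartment oral model behaves differently. Its flip-flop $(k_a,k_e,V)\mapsto(k_e,k_a,Vk_e/k_a)$ is monomial, so the ambiguity persists in the population when $\Sigma$ is unrestricted. Theorem~\ref{th:ident} applies to this model, but Theorem~\ref{th:main} does not.

\section{Conclusion}
For locally identifiable rational models with log-normal parameters, the absence of a monomial symmetry makes the population identifiable. Under a growth bound, it also allows SAPG to compute the global penalized maximum likelihood estimator in polynomial time, from a number of subjects nearly linear in the sparsity. The structural model is fixed throughout. The constants and the functions used by the pilot come from compactness and duality arguments, and we give no bound on their size. The power of the logarithm in Eq.~\eqref{eq:regime} has not been optimized. The result therefore describes how the problem scales with $N$, $D$ and $s$, and gives no numerical guarantee for a small trial.

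\appendix
\bigskip\noindent\textbf{\large Appendix}

\section{Proof of Theorem~\ref{th:ident}}\label{app:ident}
The following lemma is a variant of the dimension count of \citet{Sontag}.
\begin{lemma}\label{lem:times}
Assume H\ref{H1}a) and $J>R$. Then H\ref{H2} holds for almost every $\mathbf t=(t_1,\dots,t_J)\in(0,T)^J$.
\end{lemma}
\begin{proof}
Put $\Delta(t):=\y(t,e^z)-\y(t,e^{z'})$. If $z\not\sim z'$ and $\Delta(t_j)=0$ for all $j$, there are integers $n_j\geq0$ with $\Delta^{(n_j)}(t_j)=0\neq\Delta^{(n_j+1)}(t_j)$. For fixed $(n_j)$, these conditions define a manifold of dimension $2R$ in the variables $(z,z',\mathbf t)$. Its projection on $(z,\mathbf t)$ is a null set, since $2R<R+J$. Take the countable union over $(n_j)$ and apply Fubini's theorem.
\end{proof}

We use the following standard facts. The finite fibers of a semi-algebraic map have bounded cardinality, and a semi-algebraic null set is nowhere dense \citep{BCR}. The smooth locus of an irreducible complex variety is connected \citep{Shaf}, and any two points of such a variety lie on an irreducible curve \citep[Section 6]{Mumford}.

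\begin{lemma}\label{lem:log}
Let $w$ be a holomorphic function on a smooth irreducible complex variety. If $e^w$ is a regular function, then $w$ is constant.
\end{lemma}
\begin{proof}
Otherwise $e^w$ is non-constant on some irreducible curve. It extends to a meromorphic function on the compact Riemann surface of this curve, where it must have a zero. A small loop around this zero maps into the variety, and $e^w$ has a non-zero winding number along it. This is impossible since $w$ is single valued.
\end{proof}

\paragraph{The group $\G$.} If some $\iota\in\G$ were not injective, every class for $\sim$ would contain a line. Hence $\G$ is a group. Infinitely many distinct affine maps would send almost every $z$ to infinitely many points, so $\G$ is finite by H\ref{H1}b). Its elements therefore preserve Lebesgue measure, and $f_\#(q\circ\iota)=f_\#q$. This proves $\Leftarrow$ in Eq.~\eqref{eq:kernel}.

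Conversely, let $q\in\E$ satisfy $f_\#q=0$, and set $\bar q:=\sum_{\iota\in\G}q\circ\iota\in\E$. Both $q$ and $\bar q$ extend to entire functions.

\paragraph{Step 1: the branches of a fiber.} By analyticity, $z\sim z'$ if and only if $a_n(e^z)=a_n(e^{z'})$ for all $n$. Some $R$ of the functions $a_n(e^z)$ form a map $a:\rset^R\to\rset^R$ whose Jacobian determinant is not identically zero. Otherwise, near a point where their differentials have maximal rank, all of them would be constant on manifolds of positive dimension, against H\ref{H1}b).

The map $a$ is semi-algebraic in $x=e^z$. By Sard's theorem, its range contains an open set of regular values. Their fibers are discrete, hence finite and of bounded cardinality. Apply the inverse function theorem at a value of this open set whose fiber is largest. We obtain a ball $U$ and analytic diffeomorphisms $\iota_0=\mathrm{id},\iota_1,\dots$ of $U$ onto disjoint sets, which list the points of $a^{-1}(a(z))$ for every $z\in U$.

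For each $i$, the relation $\iota_i(z)\sim z$ holds either on all of $U$ or only on a null set. Keep the branches of the first kind, and call them $\iota_0,\dots,\iota_l$. Each element of $\G$ agrees with one of them on a set of positive measure, hence on $U$. By H\ref{H2}, $f^{-1}(f(z))=\{\iota_0(z),\dots,\iota_l(z)\}$ for $z$ in a subset of $U$ of full measure. For a compact set $U'$ in this subset, the identity $f_\#q(f(U'))=0$ reads $\sum_i\int_{\iota_i(U')}q=0$. Changing variables and using continuity, we get
\begin{equation}\label{eq:real}
\sum_{i=0}^lq(\iota_i(z))\,|\det\iota_i'(z)|=0,\qquad z\in U.
\end{equation}

\paragraph{Step 2: analytic continuation.} Let $\Phi(z):=(e^{\iota_0(z)},\dots,e^{\iota_l(z)})$, and let $\X$ be the smooth locus of the Zariski closure of $\Phi(U)$ in $(\mathbb C^*)^{R(l+1)}$. It is irreducible, because analytic functions on $U$ form an integral domain. It has dimension $R$, because each block $e^{\iota_i(z)}$ is algebraic over the field generated by the $R$ independent functions $a(z)=a(\iota_i(z))$. After shrinking $U$, the map $\Phi$ extends to a biholomorphism from a complex neighborhood of $U$ onto an open subset of $\X$.

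Lift $\Phi$ to a map $\tilde\Phi$ into the universal cover $\tilde\X$. On $\tilde\X$, the $i$-th block of coordinates has a holomorphic logarithm $\zeta_i:\tilde\X\to\mathbb C^R$ with $\zeta_i\circ\tilde\Phi=\iota_i$. For a deck transformation $d$,
\[
\zeta_i\circ d=\zeta_i+2\pi\rmi\,n_i(d),
\]
where $n_i$ is a group homomorphism with values in $\mathbb Z^R$. Consider the holomorphic form
\[
\sum_{i=0}^l\operatorname{sign}(\det\iota_i')\;q(\zeta_i)\;\rmd\zeta_{i,1}\wedge\dots\wedge\rmd\zeta_{i,R}.
\]
By Eq.~\eqref{eq:real}, it vanishes on an open subset of the connected manifold $\tilde\X$, hence everywhere. Let $I$ index the branches that are not elements of $\G$. For $i\notin I$, $\zeta_i=\iota_i(\zeta_0)$ on $\tilde\X$. Pulling the form back by $d\circ\tilde\Phi$ therefore gives, for all $d$ and $z\in U$,
\begin{equation}\label{eq:shift}
\bar q\big(z+2\pi\rmi\,n_0(d)\big)+\sum_{i\in I}q\big(\iota_i(z)+2\pi\rmi\,n_i(d)\big)\,|\det\iota_i'(z)|=0 .
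\end{equation}

\paragraph{Step 3: separating loops.} For each $i\in I$ there is $d_i$ with $n_i(d_i)=0$ and $n_0(d_i)\neq0$. Indeed, suppose that $\ker n_i\subset\ker n_0$. Then $n_0=Pn_i$ for a rational matrix $P$. Take an integer $b\geq1$ such that $bP$ has integer entries. The components of $b(\zeta_0-P\zeta_i)$ are invariant under deck transformations, and their exponentials are regular functions on $\X$. By Lemma~\ref{lem:log}, they are constant. Thus $z-P\iota_i(z)$ is constant on $U$, so $P$ is invertible and $\iota_i$ is affine. The relation $\iota_i(z)\sim z$ extends to $\rset^R$ by analyticity. Hence $\iota_i\in\G$, a contradiction.

\paragraph{Step 4: elimination.} For $I'\subset I$, write Eq.~\eqref{eq:shift} with $d=\prod_{i\in I'}d_i$. Multiply by $(-1)^{|I'|}$ and sum over $I'$. The term of index $i\in I$ does not depend on whether $i\in I'$, so it cancels. There remains
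\[
\sum_{I'\subset I}(-1)^{|I'|}\,\bar q\Big(z+2\pi\rmi\sum_{i\in I'}n_0(d_i)\Big)=0
\]
on $U$, hence on $\rset^R$. Since $\bar q$ is a finite measure convolved with a Gaussian density, $\bar q(\cdot+\rmi y)$ is integrable, with Fourier transform $e^{-\pscal{\omega}{y}}\widehat{\bar q}(\omega)$. Therefore
\[
\widehat{\bar q}(\omega)\prod_{i\in I}\big(1-e^{-2\pi\pscal{\omega}{n_0(d_i)}}\big)=0 .
\]
The product vanishes only on finitely many hyperplanes, so $\bar q=0$. This proves Eq.~\eqref{eq:kernel}.

\paragraph{Proof of (i) and (ii).} Since $f$ is smooth and $J>R$, the set $f(\rset^R)$ is null. Let $\nu,\nu'$ be probability measures carried by it. Then
\begin{equation}\label{eq:sigma}
\nu*\mathcal N(0,\sigma^2I)=\nu'*\mathcal N(0,\sigma'^2I)\quad\Longrightarrow\quad\sigma=\sigma',\ \nu=\nu'.
\end{equation}
Indeed, if $\sigma<\sigma'$, dividing Fourier transforms gives $\nu=\nu'*\mathcal N(0,(\sigma'^2-\sigma^2)I)$, which has a density. Hence $p_u=p_{u'}$ if and only if $\sigma=\sigma'$ and $\sum_\G q_u\circ\iota=\sum_\G q_{u'}\circ\iota$. Distinct Gaussian densities are linearly independent \citep{YS}, and (i) follows.

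For (ii), suppose that the derivative of $p_u$ in a direction $(\dot m,\dot\Sigma,\dot\sigma)$ vanishes, and let $\dot q\in\E$ be the derivative of $q_u$. Taking Fourier transforms,
\[
\widehat{f_\#\dot q}(\omega)=\sigma\dot\sigma\|\omega\|^2\,\widehat{f_\#q_u}(\omega).
\]
If $\dot\sigma\neq0$, then $(1+\|\omega\|^2)\widehat{f_\#q_u}$ is the transform of a finite signed measure. But $(1+\|\omega\|^2)^{-1}=\int_0^\infty e^{-t(1+\|\omega\|^2)}\rmd t$ is the transform of a density, so $f_\#q_u$ would have a density. Thus $\dot\sigma=0$ and $f_\#\dot q=0$. By Eq.~\eqref{eq:kernel}, $\dot q=0$, which forces $\dot m=0$ and $\dot\Sigma=0$. \qed

\section{Technical lemmas}
From now on, H\ref{H1} to H\ref{H4} and Eq.~\eqref{eq:regime} hold. The constants $c,C>0$ may change from line to line. They depend only on $(f,M,\Hset)$ and, in Appendices~\ref{app:land} and~\ref{app:main}, on $K$. Since $\Lambda\geq\log N$, we may assume that $\Lambda$ exceeds any such constant.

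Set $h(y,u):=\log p_u(y)$, let $A_k$ be the linear map $\theta\mapsto(BX_k,\eta)$, and put
\[
w_k:=1+\|B^\star X_k\|^2+|h(Y_k,A_k\theta^\star)|,\qquad\bar\ell(\theta):=\PE\,h(Y,A\theta).
\]
The index $k$ is dropped for a generic subject. By H\ref{H4}a), for any unit vector $v$,
\begin{equation}\label{eq:subg}
\PE\exp(\|Av\|^2/C)\leq2,\qquad\PE\|Av\|^2\geq c.
\end{equation}

\begin{lemma}\label{lem:deriv}
We have $\PE e^{cw}\leq C$ and, for $u=(m,\eta)\in\rset^R\times\Hset$ and $j=1,2,3$,
\[
-C(w+\|m\|^2)\leq h(Y,u)\leq C,\qquad\|\nabla_u^jh(Y,u)\|\leq C(w+\|m\|^2)^j.
\]
\end{lemma}
\begin{proof}
Since $p_u\leq(2\pi\sigma^2)^{-J/2}$, we have $h\leq C$. Write $u^\star=(m^\star,\eta^\star):=A\theta^\star$. By the Cauchy--Schwarz inequality and H\ref{H3},
\[
\PE[e^{-h(Y,u^\star)/2}|X]=\int p_{u^\star}^{1/2}\leq C\,\PE[(1+\|Y\|)^{J+1}|X]^{1/2}\leq e^{C(1+\|m^\star\|)}.
\]
With Eq.~\eqref{eq:subg}, this gives the bound on $w$.

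Put $\Xi_u(z):=\|\Sigma z-m\|^2+\|Y-f(z)\|^2/\sigma^2$. The posterior $\pi_u$ is proportional to $e^{-\Xi_u/2}$, so $\pi_u(e^{\Xi_u/4})\leq C/p_u(Y)$. Hence
\begin{equation}\label{eq:post}
\pi_u(\Xi_u^j)\leq C(1+|h(Y,u)|)^j,\qquad j\leq3 .
\end{equation}
Moreover, $\Xi_u\leq C(\Xi_{u^\star}+\|m\|^2+\|m^\star\|^2)$. By Jensen's inequality,
\[
h(Y,u)-h(Y,u^\star)\geq-C-\tfrac12\pi_{u^\star}(\Xi_u)\geq-C(w+\|m\|^2).
\]
The derivatives in $u$ of order $1$ to $3$ of the complete log-density are bounded by $C(1+\|m\|^2+\Xi_u)$. The tensor $\nabla^j_uh$ is a sum of products of their posterior moments, of total degree at most $j$. Eq.~\eqref{eq:post} concludes.
\end{proof}

\begin{lemma}\label{lem:pop}
The second and third derivatives of $\bar\ell$ are bounded by $C$ on $\Theta$ in operator norm, and $\nabla\bar\ell(\theta^\star)=0$. There are constants $\kappa,r>0$ such that, for $\theta\in\Theta$,
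\[
\bar\ell(\theta^\star)-\bar\ell(\theta)\geq\kappa\|\theta-\theta^\star\|^2,\qquad-\nabla^2\bar\ell(\theta)\succeq2\kappa I\ \text{ if }\|\theta-\theta^\star\|\leq2r.
\]
\end{lemma}
\begin{proof}
The bounds follow from Lemma~\ref{lem:deriv}, Eq.~\eqref{eq:subg} and H\"older's inequality. The score at $\theta^\star$ is centered, and $-\nabla^2\bar\ell(\theta^\star)=\PE[A^\top\mathcal I(A\theta^\star)A]$, where $\mathcal I$ is the Fisher information. By Eq.~\eqref{eq:subg} and the Paley--Zygmund and Markov inequalities, for any $v$ and $\theta\in\Theta$ the event
\begin{equation}\label{eq:PZ}
\{\|Av\|\geq c\|v\|,\ \|BX\|\vee\|B^\star X\|\leq C\}
\end{equation}
has probability at least $c$. The least eigenvalue of $\mathcal I$ is positive by Theorem~\ref{th:ident}(ii), and lower semi-continuous by Fatou's lemma. It is thus bounded below on compact sets, and $-\nabla^2\bar\ell(\theta^\star)\succeq cI$. The bound on the third derivative then gives both inequalities for $\|\theta-\theta^\star\|\leq2r$, for some $r$.

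For the other $\theta$, the difference $\bar\ell(\theta^\star)-\bar\ell(\theta)$ is the mean Kullback--Leibler divergence between $p_{A\theta^\star}$ and $p_{A\theta}$. This divergence is lower semi-continuous, and positive off the diagonal by Theorem~\ref{th:ident}(i). So it is at least $c$ on the event \eqref{eq:PZ} with $v=\theta-\theta^\star$. As $\Theta$ has bounded diameter, it suffices to decrease $\kappa$.
\end{proof}

Let $\chi:\rset^R\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For the analysis only, define
\[
\tilde h_k(u):=\chi(m/L)\,h(Y_k,u)\,\mathbf 1_{\{w_k\leq L^2\}},\qquad\tilde\ell(\theta):=\frac1N\sum_k\tilde h_k(A_k\theta),
\]
and $\tilde F:=\tilde\ell-g$. By Lemma~\ref{lem:deriv},
\begin{equation}\label{eq:trunc}
\|\nabla^j\tilde h_k\|\leq C\Lambda^j\quad\text{on }\rset^R\times\Hset,\qquad j=1,2,3.
\end{equation}
Set $\tau:=\lceil N\Lambda^{-8}\rceil\geq s\Lambda^{15}$ and $\tn v:=\|v\|+\|v\|_1/\sqrt\tau$.

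\begin{lemma}\label{lem:dev}
There is $C_0$, independent of $C_1$, such that the following holds with probability at least $1-C/N$ when $C_1$ and $K_0$ are large enough.
\begin{enumerate}[(i)]
\item $\max_kw_k\leq L^2$, $\max_k\|Y_k\|\leq N^2$ and $\|\nabla\tilde\ell(\theta^\star)\|_\infty\leq\lambda/4$.
\item For all $I\subset\{1,\dots,N\}$ and all $v$,
\[
\sum_{k\in I}\|A_kv\|^2\leq C_0\Lambda\big(|I|\,\|v\|^2+\|v\|_1^2\big)\leq C_0\Lambda(|I|+\tau)\tn v^2 .
\]
\item For all $\theta\in\Theta$ and all $v,v'$,
\[
|v^\top(\nabla^2\tilde\ell(\theta)-\nabla^2\bar\ell(\theta))v'|\leq C\Lambda^{-1}\tn v\,\tn{v'}.
\]
The same bound holds for the matrix $N^{-1}\sum_kX_kX_k^\top-\PE[XX^\top]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Bernstein's inequality \citep[Section 2.8]{Versh}: a mean of $N$ i.i.d.\ variables with sub-exponential norm at most $b$ deviates from its expectation by more than $x$ with probability at most $2\exp(-cN\min(x^2/b^2,x/b))$. We also use that, by sorting its entries into blocks of size $n$, any $v$ can be written as
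\begin{equation}\label{eq:blocks}
v=\sum_iv_i,\qquad v_i\ n\text{-sparse},\qquad\sum_i\|v_i\|\leq\|v\|+\|v\|_1/\sqrt n.
\end{equation}

(i) The first two bounds follow from Lemma~\ref{lem:deriv}, $\PE\|Y\|\leq C$ and a union bound. The first implies $\nabla\tilde\ell(\theta^\star)=\nabla\ell(\theta^\star)$. At $A\theta^\star$, $\nabla_mh=\PE[\xi|X,Y]$ is sub-Gaussian and $\|\nabla_\eta h\|\leq Cw$. So each entry of $\nabla\ell(\theta^\star)$ is a mean of centered sub-exponential variables, and Bernstein's inequality gives the third bound.

(ii) For fixed $I$ of size $n$ and a unit vector $v$, Eq.~\eqref{eq:subg} shows that the sum exceeds $x$ with probability at most $2^ne^{-x/C}$. There are at most $e^{Cn\Lambda}$ pairs $(I,v)$ with $v$ in a $1/2$-net of the unit sphere of some coordinate subspace of dimension at most $n$. A union bound, also over $n$, gives $\sum_I\|A_kv\|^2\leq Cn\Lambda\|v\|^2$ for all $n$-sparse $v$. Apply Eq.~\eqref{eq:blocks}.

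(iii) Keeping the $n_0:=\lceil s\Lambda^{15}\rceil$ largest entries of $B$ leaves $\theta$ in $\Theta$ and moves it by at most $\|B\|_1/\sqrt{n_0}\leq M\Lambda^{-15/2}$. The resulting points have a $1/N$-net $\mathcal N\subset\Theta$ with $\log|\mathcal N|\leq Cn_0\Lambda\leq CN\Lambda^{-7}$.

Fix $\theta'\in\mathcal N$ and unit vectors $v,v'$. By Eq.~\eqref{eq:trunc}, $v^\top\nabla^2\tilde\ell(\theta')v'$ is a mean of variables with sub-exponential norm at most $C\Lambda^2$. It is within $\Lambda^{-1}$ of its expectation, except with probability $2\exp(-cN\Lambda^{-6})$. This expectation is within $C\Lambda^2/N$ of $v^\top\nabla^2\bar\ell(\theta')v'$ by the Cauchy--Schwarz inequality, since the truncation acts with probability at most $CN^{-2}$. Take a union bound over $\mathcal N$ and over $1/4$-nets of the unit spheres of the coordinate subspaces of dimension at most $\tau$. There are at most $\exp(CN\Lambda^{-7})$ terms. With Eq.~\eqref{eq:blocks}, this proves the claim on $\mathcal N$. The same argument treats $N^{-1}\sum_kX_kX_k^\top$.

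For $\theta\in\Theta$, choose $\theta'\in\mathcal N$ with $\|\theta-\theta'\|^2\leq C\Lambda^{-15}$. Since $\|\theta-\theta'\|_1^2\leq Cs$, (ii) gives $\sum_k\|A_k(\theta-\theta')\|^2\leq CN\Lambda^{-14}$. Hence $I:=\{k:\|A_k(\theta-\theta')\|>\Lambda^{-5}\}$ has at most $CN\Lambda^{-4}$ elements. Use Eq.~\eqref{eq:trunc} with $j=3$ outside $I$ and with $j=2$ on $I$, and then (ii):
\begin{multline*}
\frac1N\sum_k\|\nabla^2\tilde h_k(A_k\theta)-\nabla^2\tilde h_k(A_k\theta')\|\,\|A_kv\|^2\\
\leq C\big(\Lambda^{3-5}\cdot\Lambda+\Lambda^2\cdot\Lambda^{1-4}\big)\tn v^2\leq C\Lambda^{-1}\tn v^2 .
\end{multline*}
The Cauchy--Schwarz inequality and the Lipschitz property of $\nabla^2\bar\ell$ conclude.
\end{proof}

\section{Proof of Propositions~\ref{prop:stat} and~\ref{prop:pilot}}\label{app:pilot}
\paragraph{Proof of Proposition~\ref{prop:stat}.} (i) Put $W(u):=1+\|m\|^3$. In the space of continuous functions on $\rset^R\times\Hset$ that vanish at infinity, consider the subspace of the functions $u\mapsto W(u)^{-1}\int\psi(f(z))q_u(z)\rmd z$, with $\psi$ a trigonometric polynomial. Let $\nu$ be a finite signed measure that annihilates it. Then $q:=\int W(u)^{-1}q_u\,\nu(\rmd u)$ belongs to $\E$, and the Fourier transform of $f_\#q$ is zero. By Eq.~\eqref{eq:kernel}, $q=0$. So $\nu$ also annihilates $u\mapsto W(u)^{-1}\int Pq_u$ for any polynomial $P$ of degree at most $2$. By the Hahn--Banach and Riesz theorems, this function lies in the closure of the subspace. Apply this to each entry of $z$ and $zz^\top$, choosing $\psi_2$ symmetric.

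(ii) Consider the pairs formed by $\eta\in\Hset$ and a law of $m=BX$ with second moment at most $M^4$. They form a compact set for the weak topology, and the law of $Y$ depends continuously on the pair. By Eq.~\eqref{eq:sigma}, this law determines $\sigma$. Hence $\sigma$ is a continuous function on the compact set of the laws of $Y$. The functionals $\PE\cos\pscal{\omega}{Y}$ and $\PE\sin\pscal{\omega}{Y}$ are continuous and separate its points. The Stone--Weierstrass theorem concludes. \qed

\paragraph{Proof of Proposition~\ref{prop:pilot}.} Let $C_\epsilon$ denote constants that may also depend on $\psi_1,\psi_2$, but not on $\epsilon'$. By Hoeffding's inequality, for $N$ large and with probability at least $1-C/N$, we have $|\sigma^\circ-\sigma^\star|\leq2\epsilon'$, and all the entries of
\[
\frac1N\sum_k\psi_1^{\sigma^\star}(Y_k)X_k^\top\qquad\text{and}\qquad\frac1N\sum_k\psi_2^{\sigma^\star}(Y_k)
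\]
are within $C_\epsilon\sqrt{\Lambda/N}$ of their expectations. Then $\sup_y\|\psi_i^{\sigma^\circ}-\psi_i^{\sigma^\star}\|\leq C_\epsilon\epsilon'$ for $i=1,2$.

The matrix $\Gamma^\star:=(\Sigma^\star)^{-1}B^\star$ is feasible in step 2. For any feasible $\Gamma$ we have $\tn\Gamma\leq C$, and Proposition~\ref{prop:stat}(i) gives
\[
|\PE\pscal{\psi_1^{\sigma^\star}(Y)-\Gamma^\star X}{\Gamma X}|\leq C\epsilon .
\]
Expand the square in step 2. Use Lemma~\ref{lem:dev}(iii) for the quadratic term, and $\|\Gamma\|_1\sqrt{\Lambda/N}\leq C/\Lambda$ for the linear term. Up to a term that does not depend on $\Gamma$, the criterion divided by $N$ is then uniformly within $C\epsilon+C_\epsilon(\epsilon'+\Lambda^{-1})$ of $\PE\|(\Gamma-\Gamma^\star)X\|^2$. Given $\epsilon\leq 1$, choose $\epsilon'$ small and $N$ large, so that this error is at most $C\epsilon$. By H\ref{H4}a), $\|\Gamma^\circ-\Gamma^\star\|\leq C\sqrt\epsilon$.

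Since $\PE[ZZ^\top]=(\Sigma^\star)^{-2}+\Gamma^\star\PE[XX^\top]\Gamma^{\star\top}$, the same bounds give $\|\Omega^\circ-(\Sigma^\star)^{-2}\|\leq C\sqrt\epsilon$. For $\epsilon$ small and $\epsilon'\leq\epsilon$, the matrix $\Omega^\circ$ is positive definite and $\|\theta^\circ-\theta^\star\|\leq C\sqrt\epsilon\leq r/2$. \qed

\section{Proof of Proposition~\ref{prop:land}}\label{app:land}
We work on the event of Lemma~\ref{lem:dev}. Let $\hat\theta$ maximize $\tilde F$ on $\Theta$; Step 5 shows that it is the unique maximizer of $F$. A difference $v$ of two points of $\Theta$ satisfies $\|v\|_1\leq C\sqrt s$. By Eq.~\eqref{eq:regime},
\begin{equation}\label{eq:tn}
2\|v\|_1/\tau\leq\lambda,\qquad\tn v^2\leq2\|v\|^2+\lambda\|v\|_1\leq C .
\end{equation}

\paragraph{Step 1: estimation error.} Let $E^\star$ be the union of the support of $B^\star$ and of the unpenalized coordinates, so that $|E^\star|\leq Cs$. For $\theta\in\Theta$ and $v:=\theta-\theta^\star$, expand $\tilde\ell-\bar\ell$ at $\theta^\star$. Lemmas~\ref{lem:pop} and~\ref{lem:dev} and Eq.~\eqref{eq:tn} give
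\begin{align}
\tilde F(\theta)-\tilde F(\theta^\star)&\leq-\kappa\|v\|^2+\tfrac\lambda4\|v\|_1+\tfrac C\Lambda\tn v^2+\lambda\big(2\|v_{E^\star}\|_1-\|v\|_1\big)\nonumber\\
&\leq-\tfrac\kappa2\|v\|^2-\tfrac\lambda2\|v\|_1+C\sqrt s\lambda\|v\|.\label{eq:basic}
\end{align}
Hence $\|\hat\theta-\theta^\star\|\leq C\sqrt s\lambda$ and $\|\hat\theta-\theta^\star\|_1\leq Cs\lambda$. Now $\sqrt s\lambda\leq K\Lambda^{-11}$ and $\|B^\star\|_1\leq M\sqrt s/2$. So $\hat\theta$ is interior to $\Theta$, $\|\hat\theta-\theta^\star\|<r/2$, and $\nabla\tilde\ell(\hat\theta)\in\partial g(\hat\theta)$.

\paragraph{Step 2: sparsity.} Take $n\leq\tau$ indices $j$ with $|\partial_j\tilde\ell(\hat\theta)|>\lambda/2$. Let $v'$ carry the signs of these derivatives and be zero elsewhere. By Lemmas~\ref{lem:pop} and~\ref{lem:dev},
\[
n\lambda/4\leq\pscal{\nabla\tilde\ell(\hat\theta)-\nabla\tilde\ell(\theta^\star)}{v'}\leq C\tn{\hat\theta-\theta^\star}\,\tn{v'}\leq C\sqrt s\lambda\sqrt n .
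\]
Thus $n\leq Cs<\tau$, and there are at most $Cs$ such indices. Let $E$ be their union with the unpenalized coordinates. Then $\hat\theta$ is supported on $E$.

\paragraph{Step 3: growth.} For $\theta\in\Theta$, set $v:=\theta-\hat\theta$ and
\[
\mathcal D:=g(\theta)-g(\hat\theta)-\pscal{\nabla\tilde\ell(\hat\theta)}{v}.
\]
Coordinate by coordinate, $\mathcal D\geq\frac\lambda2\|v_{E^c}\|_1$. By Eq.~\eqref{eq:tn},
\[
\tn v^2\leq2\|v\|^2+\frac{4|E|}{\tau}\|v\|^2+\frac4\tau\|v_{E^c}\|_1^2\leq3\|v\|^2+4\mathcal D .
\]
If $\|\theta-\theta^\star\|\leq2r$, Taylor's formula and Lemmas~\ref{lem:pop} and~\ref{lem:dev}(iii) yield
\begin{align}
g(\theta)-g(\hat\theta)-\pscal{\nabla\tilde\ell(\theta)}{v}&\geq\mathcal D+2\kappa\|v\|^2-\tfrac C\Lambda\tn v^2\geq c\tn v^2,\label{eq:minty2}\\
\tilde F(\hat\theta)-\tilde F(\theta)&\geq\mathcal D+\kappa\|v\|^2-\tfrac C\Lambda\tn v^2\geq c\tn v^2.\nonumber
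\end{align}
If $\|\theta-\theta^\star\|>2r$, Eq.~\eqref{eq:basic} gives $\tilde F(\hat\theta)-\tilde F(\theta)\geq c$, while $\tn v\leq C$. Therefore
\begin{equation}\label{eq:growth}
\tilde F(\hat\theta)-\tilde F(\theta)\geq c\tn{\theta-\hat\theta}^2,\qquad\theta\in\Theta .
\end{equation}

\paragraph{Step 4: individual means.} Let $\hat\theta^{[k]}$ maximize $\tilde F(\theta)-N^{-1}\tilde h_k(A_k\theta)$ on $\Theta$, chosen as a measurable function of the other subjects. It is independent of $X_k$. By Eq.~\eqref{eq:subg}, for $C_1$ large, $\max_k\|\hat B^{[k]}X_k\|\leq L/4$ with probability at least $1-C/N$. Put $v:=\hat\theta^{[k]}-\hat\theta$. By Eqs.~\eqref{eq:growth} and \eqref{eq:trunc},
\[
c\tn v^2\leq N^{-1}\big(\tilde h_k(A_k\hat\theta)-\tilde h_k(A_k\hat\theta^{[k]})\big)\leq C\Lambda N^{-1}\|A_kv\|.
\]
By Lemma~\ref{lem:dev}(ii), $\|A_kv\|^2\leq2C_0\Lambda\tau\tn v^2$. Hence $\|A_kv\|\leq C\Lambda^2\tau/N\leq1$, and $\max_k\|\hat BX_k\|\leq L/2$.

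\paragraph{Step 5: removing the truncation.} At any $\theta$ with $\max_k\|BX_k\|\leq L$, the functions $\ell$ and $\tilde\ell$ have the same value and gradient. This applies to $\hat\theta$. For any $\theta\in\Theta$, let $v:=\theta-\hat\theta$ and $I:=\{k:\|BX_k\|>L\}$. By Step 4 and Lemma~\ref{lem:dev}(ii),
\[
|I|L^2/4\leq\sum_{k\in I}\|A_kv\|^2\leq C_0\Lambda\big(|I|\,\|v\|^2+\|v\|_1^2\big).
\]
Taking $C_1^2\geq8C_0(2M+\operatorname{diam}\Hset)^2$ gives $|I|\leq C\|v\|_1^2\leq C\tau\tn v^2$. Since $h\leq C$, we have $F(\theta)\leq\tilde F(\theta)+C|I|/N$. By Eq.~\eqref{eq:growth},
\[
F(\hat\theta)-F(\theta)\geq(c-C\tau/N)\tn v^2\geq\tfrac c2\tn v^2 .
\]
So $\hat\theta$ is the unique maximizer of $F$, and Eq.~\eqref{eq:minty2} gives Eq.~\eqref{eq:minty}. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Fix data in the events of Lemma~\ref{lem:dev} and of Propositions~\ref{prop:pilot} and~\ref{prop:land}. Then (i) holds, $\hat\theta$ is interior to $\Theta_0$, and Eq.~\eqref{eq:minty} holds on $\Theta_0$. Expectations now refer to the simulation. The letter $Q$ denotes quantities bounded by $(ND)^{C'}$, with $C'$ as in (ii). On $\Theta_0$, $\|\nabla\phi\|+\|\Psi\|\leq Q$ and $g$ is $Q$-Lipschitz.

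We follow the Poisson equation method \citep{BMP} in the form used by \citet{FOS}, and check that every constant is polynomial. Splitting the sum at $n/2$ shows that, for $b\in(0,1)$, $c\in(0,1]$ and $b'\geq0$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^nj^{-b'}\prod_{i=j+1}^n(1-ci^{-b})=O(n^{b-b'}).
\end{equation}

\paragraph{Step 1: the kernels.} Fix a subject $k$ and $\theta\in\Theta_0$. Let $P_\theta$ be the kernel of this subject, $q_\theta$ its proposal and $\pi_\theta$ its target. Then $\pi_\theta\propto q_\theta\varpi_\theta$, where $\varpi_\theta(z):=\exp(-\|Y_k-f(z)\|^2/(2\sigma^2))\leq1$. By Lemma~\ref{lem:deriv},
\[
\int q_\theta\varpi_\theta=(2\pi\sigma^2)^{J/2}p_{A_k\theta}(Y_k)\geq e^{-C\Lambda}=:\varrho .
\]
A proposal $z'$ is accepted with probability at least $\varpi_\theta(z')$. Hence $K_\theta:=P_\theta-\varrho\pi_\theta$ is a non-negative kernel of mass $1-\varrho$, and the rejection probability is at most $1-\varrho$. Let $V:=1+\|S^{(k)}\|$. By H\ref{H3} and Lemma~\ref{lem:dev}(i), $\int V^pq_\theta\leq Q$ for any fixed $p\geq1$. So
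\begin{equation}\label{eq:drift}
P_\theta V^p\leq(1-\varrho)V^p+Q .
\end{equation}
It follows that $\|S(Z_n)\|_{L^p}+\|S_n\|_{L^p}\leq Q$ for all $n$.

Equip functions with the norm $\sup_z\|\cdot\|/V$. The derivatives in $\sigma$ of $\varpi_\theta$ and of the acceptance probability are bounded by $C$, and $\int V\|\nabla_\theta q_\theta\|\leq Q$. As $\Theta_0$ is convex, the operators $P_\theta$ and $\pi_\theta$ are bounded by $Q$ and $Q$-Lipschitz in $\theta$. The same then holds for $\barS$. By Eq.~\eqref{eq:drift} and induction,
\[
K_\theta^nV\leq(1-\varrho)^nV+nQ(1-\varrho)^{n-1}.
\]
So $(I-K_\theta)^{-1}=\sum_nK_\theta^n$ is bounded by $Q$, and is $Q$-Lipschitz by the resolvent identity. Put $\hatS^{(k)}_\theta:=(I-K_\theta)^{-1}(S^{(k)}-\pi_\theta S^{(k)})$. Since $\pi_\theta K_\theta=(1-\varrho)\pi_\theta$, we have $\pi_\theta\hatS^{(k)}_\theta=0$. Stacking the subjects, we obtain
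\[
\hatS_\theta-P_\theta\hatS_\theta=S-\barS(\theta),
\]
where the blocks of $\hatS_\theta$ and $P_\theta\hatS_\theta$ are bounded by $Q$ and $Q$-Lipschitz in $\theta$ for the above norms.

\paragraph{Step 2: the error on $\barS$.} Comparing $\theta_{n+1}$ with $\theta_n$ in the proximal step gives
\begin{equation}\label{eq:move}
\|\theta_{n+1}-\theta_n\|\leq Q\gamma_{n+1}(1+\|S_{n+1}\|).
\end{equation}
Set $U_n:=P_{\theta_n}\hatS_{\theta_n}(Z_n)$ and $e_n:=S_n-\barS(\theta_n)+\delta_nU_n$. The variables $\mathsf M_{n+1}:=\hatS_{\theta_n}(Z_{n+1})-U_n$ are martingale increments with $\|\mathsf M_{n+1}\|_{L^p}\leq Q$. The Poisson equation yields, for $n\geq1$,
\[
e_{n+1}=(1-\delta_{n+1})e_n+\delta_{n+1}\mathsf M_{n+1}+\mathsf R_{n+1},
\]
where
\begin{multline*}
\mathsf R_{n+1}:=\big(\delta_{n+1}-(1-\delta_{n+1})\delta_n\big)U_n+\barS(\theta_n)-\barS(\theta_{n+1})\\
+\delta_{n+1}\big(P_{\theta_{n+1}}\hatS_{\theta_{n+1}}-P_{\theta_n}\hatS_{\theta_n}\big)(Z_{n+1}).
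\end{multline*}
By Step 1, Eq.~\eqref{eq:move} and H\"older's inequality, $\|\mathsf R_{n+1}\|_{L^p}\leq Q(n^{-2\beta}+n^{-\alpha})$. Iterate the recursion. Apply Burkholder's inequality to the martingale part, Minkowski's inequality to the rest, and then Eq.~\eqref{eq:sum}. This gives $\|e_n\|_{L^p}\leq Q(n^{-\beta/2}+n^{\beta-\alpha})$. With $a:=(\beta/2)\wedge(\alpha-\beta)$, we obtain, for any fixed $p\geq2$,
\begin{equation}\label{eq:track}
\|G_n-\nabla\ell(\theta_n)\|_{L^p}\leq Q\|S_{n+1}-\barS(\theta_n)\|_{L^p}\leq Qn^{-a}.
\end{equation}

\paragraph{Step 3: the iterates.} Put $x_n:=\|\theta_n-\hat\theta\|^2$. The proximal objective is strongly convex and $\hat\theta\in\Theta_0$, so
\[
x_{n+1}\leq x_n+2\gamma_{n+1}\big\{\pscal{G_n}{\theta_{n+1}-\hat\theta}-g(\theta_{n+1})+g(\hat\theta)\big\}.
\]
By Eq.~\eqref{eq:move}, replacing $\theta_{n+1}$ by $\theta_n$ changes the term in braces by at most $Q\gamma_{n+1}(1+\|S_{n+1}\|)^2$. Eq.~\eqref{eq:minty} and Young's inequality then give, for some $c\in(0,1]$,
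\[
x_{n+1}\leq(1-c\gamma_{n+1})x_n+C\gamma_{n+1}\|G_n-\nabla\ell(\theta_n)\|^2+Q\gamma_{n+1}^2(1+\|S_{n+1}\|)^2 .
\]
Take $L^{p/2}$ norms and use Eqs.~\eqref{eq:track} and \eqref{eq:sum}, with $2a<\alpha$. We get $\|x_n\|_{L^{p/2}}\leq Qn^{-2a}$, which is (ii).

With $p>1/a$, the Borel--Cantelli lemma shows that $\theta_n\to\hat\theta$ and $G_n\to\nabla\ell(\hat\theta)$ almost surely. For large $n$, the point $\theta_{n+1}$ is interior to $\Theta_0$, so the proximal step is a soft thresholding. For a penalized index $j$ with $|\partial_j\ell(\hat\theta)|\leq\lambda/2$, we then have, for large $n$,
\[
|\theta_{n+1,j}|\leq\big(|\theta_{n,j}|-\gamma_{n+1}\lambda/4\big)_+ .
\]
Since $\sum_n\gamma_n=\infty$, this coordinate is eventually zero. By Proposition~\ref{prop:land}(i), at most $Cs$ indices remain. This proves (iii). \qed

\end{document}
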